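# Closed-Loop Localization on a Stale Map at the Optimal Rate with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Lanier, Xing and Jacobs recently bounded how fast a UAV localizes against an outdated map. If the log-evidence per step is at most $B$ and its expected margin is $D=\mu B$, false hypotheses lose their weight after $O(\mu^{-2}\log(NT/\eta))$ steps, for $N$ particles, horizon $T$ and failure probability $\eta$. Their bound omits resampling and compares each particle with a weight placed on the true trajectory, which no particle follows when motion is noisy. We prove a guarantee for the belief that a resampled particle filter actually holds. With a tempered likelihood and rare random jumps, and under every feedback policy, the expected mass far from the vehicle decays to any prescribed floor and stays there. For small motion noise the exponent approaches $I=-\frac12\log(1-\mu^2)$. This is at least four times the earlier exponent $\mu^2/8$, and no algorithm has a larger one. The particle count is linear in map area and independent of the horizon. Under motion noise $\sigma$, the tracking radius exceeds a multiple of the map resolution by order $\sigma/\mu$ times a logarithm. Both dependences are optimal up to logarithms. The theorem also covers routes on which the margin is sometimes negative, and it gives an explicit arrival time for goal-pointing flight.

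## 1. Introduction

A UAV without GPS can locate itself by scoring camera frames against a reference map and keeping a weighted set of hypotheses. Two things complicate the analysis. The map is old, so the scores are not the true likelihood. The hypotheses also steer the vehicle, so later observations depend on the filter's own sampling errors.

Gao et al. [1, Thm. 1] give a finite-sample result for this setting. Suppose the true position outscores every position at distance $\rho$ or more by $\mu B$ in expectation. An Azuma–Hoeffding argument then shows that distant particles lose weight relative to the true position, with failure probability $NTe^{-\mu^2t/8}$.

That comparison does not yet say where the belief is, because the true position is not a particle. Without resampling, all particles eventually drift away from it. Even with infinitely many particles, false hypotheses that each lose to the truth can win collectively. Sec. 6 exhibits both failures under a uniformly positive margin.

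We therefore bound the belief itself. The proof follows one ratio, the weighted mass far from the vehicle over the mass close to it, through sampling, reweighting and motion. Our contributions are:

- **Time-uniform concentration of a finite filter.** Thm. 1 bounds the misplaced mass under resampling, motion noise and arbitrary feedback. It needs no particle on the true path, and the margin may change sign along the route.
- **Optimality among all algorithms.** Under a uniform margin the exponent approaches $I$ (Cor. 1). Prop. 1 shows that no estimator or policy improves this exponent. It also gives lower bounds on localization time, particle count and tracking radius.
- **An arrival time for passive flight.** Goal-pointing takes about the direct flight time plus twice the localization time (Cor. 2). The earlier theorem asserts only that arrival takes finite time.

## 2. Related Work

**Concentration under adaptive sensing.** The closest result is [1], whose setting and margin we adopt. Its converse concerns the weights of one filter, whereas ours covers all estimators. Tsiligkaridis [2] proves Chernoff-type bounds along the realized path of an arbitrary policy, for a static target, finitely many hypotheses and known sensors. Our target moves and our likelihood is wrong.

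**Long-time behavior of particle filters.** Time-uniform bounds [3–6] control the distance from the particle approximation to the exact filter for a given observation process. They do not show that a misspecified filter is near the truth. Kelly and Stuart [7] prove accuracy relative to the true state with finitely many particles, for linear observations with small Gaussian noise. Recent work treats misspecified dynamics [8] and robust likelihood weights [9], again by comparing filters with each other.

**Tempering.** Lowering the likelihood exponent is a known remedy for misspecification [10, 11]. Our condition (3) is a pairwise form of the central condition [12]. McCulloch and Nahum [13] find, by renormalization arguments and simulation, that an overconfident exact filter can lose a diffusing target in the plane. Prop. 2(b) is an elementary worst-case example in that spirit. One of our lower-bound instances is a variant of their sensor array.

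**Random jumps.** Jittering particles goes back to Gordon et al. [14], and uniform reinjection appears in Monte Carlo localization [15]. Fixed share [16] is the analogue in online learning, a viewpoint applied to tracking in [17]. These mechanisms are not new here. Our contribution is the choice of their rates and the resulting guarantee.

## 3. Problem Statement

The vehicle starts at an unknown point $p_0$ of a bounded region $\Omega\subset\mathbb R^2$ and moves by
$$p_{t+1}=p_t+a_t+\xi_t,$$
where $a_t$ is the command and $\xi_t$ the motion error. Let $\tau_\Omega$ be the first time it is outside $\Omega$. At step $t$ it receives an observation $z_t$, and the map gives each position $q\in\mathbb R^2$ a score $O_{\mathcal M}(z_t\mid q)>0$. Positions off the map may be given the lowest score. The law of $z_t$ is unknown and may depend on the past. A *policy* is any rule for choosing $a_t$ from the observations and particles so far.

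We fix radii $0<r<\rho$. Hypotheses within $r$ of the vehicle count as correct, and those at distance $\rho$ or more count as false. No ordering of scores is assumed for the hypotheses in between. Let $\Omega_r$ be the $r$-neighborhood of $\Omega$, and measure the size of the map by
$$K=\frac{3|\Omega_r|}{\pi r^2}.$$
We write $\mathcal B_x$ for the open disc of radius $x$ about the origin.

## 4. Method

### 4.1 Reference-Map Localization

**Reweighting.** Let $\nu_0$ be uniform on $\Omega_r$. At step $t$, draw $N$ particles independently from $\nu_t$. Weight them in proportion to $g_t(q)=O_{\mathcal M}(z_t\mid q)^\beta$, and call the resulting probability measure $b_t$. Choosing $\beta>0$ amounts to choosing the inverse temperature of the likelihood in [1].

**Resampling and propagation.** The next law $\nu_{t+1}$ is obtained by drawing a parent from $b_t$, adding $a_t$, and making one of four moves:

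- with probability $\alpha$, a *short jump*, uniform on $\mathcal B_{3r}$;
- with probability $\alpha_1$, a *long jump*, uniform on $\mathcal B_{\rho_1}$, where $\rho_1=\rho+4r$;
- with probability $\alpha_2$, *replacement* by a uniform point of $\Omega_r$;
- otherwise, a *nominal move*, which adds an error $\xi'_t$ drawn from the filter's motion model.

**Parameters.** Let $\Gamma=e^{\beta B}$, with $B$ as in Assumption 1 below. Given $0<\alpha\le 1/100$, a length $\ell\ge r$ and a floor $\varepsilon\in(0,1)$, set
$$
M=\frac{24\,\Gamma^3\rho_1^2\,e^{\rho_1/\ell}}{\alpha^2r^2\varepsilon},\qquad
\alpha_1=\frac{\alpha e^{-\rho_1/\ell}}{\Gamma^2},\qquad
\alpha_2=\frac{\alpha}{M},\qquad
R=\rho+\ell\log(2M). \tag{1}
$$
The quantity to be bounded is the misplaced mass
$$\mathrm{err}_t=b_t\{q:|q-p_t|\ge R\}.$$

### 4.2 Goal-Directed Control

The passive controller takes a step of length $v$ in the direction from an estimate $\hat p_t$ to the goal $p_g$. We need a constant $\kappa\in(0,1]$ such that
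$$p_t\in\Omega\ \text{ and }\ \mathrm{err}_t<\kappa\quad\Longrightarrow\quad|\hat p_t-p_t|\le 3R. \tag{2}$$

The weighted mean of the particles, each projected onto the convex hull of $\Omega$, has error at most $R+\mathrm{err}_t\operatorname{diam}\Omega$. It satisfies (2) with $\kappa=\min\{1,2R/\operatorname{diam}\Omega\}$.

The weighted geometric median satisfies (2) with $\kappa=1/4$ (cf. [18]). Indeed, at distance $x>3R$ from $p_t$ its objective exceeds the value at $p_t$ by at least $\frac34(x-2R)-\frac14x>0$.

## 5. Theoretical Analysis

**Setup.** Let $\mathcal F_t$ contain everything up to and including the command $a_t$. Let $\mathcal G_t$ be generated by $\mathcal F_{t-1}$ and $p_t$. Given $\mathcal G_t$, the particles of step $t$ are independent draws from $\nu_t$ and are independent of $z_t$. Write $\|X\|_{k,\mathcal G}=\mathbb E[|X|^k\mid\mathcal G]^{1/k}$, and fix an integer $k\ge1$. Functions and sets are evaluated at the offset from the vehicle, so $b_t(f)=\int f(q-p_t)\,b_t(dq)$, and likewise for $\nu_t$.

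**Assumption 1 (Bounded evidence).** $|\log O_{\mathcal M}(z\mid q)-\log O_{\mathcal M}(z\mid q')|\le B$ for all $z,q,q'$.

**Assumption 2 (Bounded motion error).** $|\xi_t|\le\sigma$ and $|\mathbb E[\xi_t\mid\mathcal F_t]|\le\sigma^2/r$. The same bounds hold for $\xi_t'$.

The two error laws may differ and may depend on the command. The bound on the mean allows a small persistent wind.

**Per-step margin.** A *margin process* is a sequence of $\mathcal G_t$-measurable variables $c_t\in[-\beta B,\beta B]$ such that
$$
\left\|\frac{g_t(p_t+\Delta)}{g_t(p_t+u)}\right\|_{k,\mathcal G_t}\le e^{-c_t}
\qquad\text{for all }|u|\le r,\ |\Delta|\ge\rho. \tag{3}
$$
One always exists, since $c_t=-\beta B$ qualifies. Negative values describe places where the map misleads. Thm. 1 holds for any margin process. The next assumption supplies a positive one.

**Assumption 3 (Uniform margin).** There is $D=\mu B$ with $0<\mu<1$ such that, whenever $p_t\in\Omega$, $|u|\le r$ and $|\Delta|\ge\rho$,
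$$\mathbb E\left[\log\frac{O_{\mathcal M}(z_t\mid p_t+u)}{O_{\mathcal M}(z_t\mid p_t+\Delta)}\,\Big|\,\mathcal G_t\right]\ge D.$$

For $r=0$ this is the margin condition of [1]. In the notation of that paper, $D=D_{\min}-\sup_{p,|u|\le r}D(p,u)$ is admissible if positive. This tends to $D_{\min}$ as $r\to0$ when expected scores are uniformly continuous at zero offset. Some inner radius is needed, since a high score at the single point $p_t$ is almost surely seen by no particle.

**Lemma 1 (Tempering).** Under Assumptions 1 and 3, let $\beta=\operatorname{artanh}(\mu)/(kB)$. Then (3) holds on $\{p_t\in\Omega\}$ with $c_t=I/k$, where
$$I=-\tfrac12\log(1-\mu^2)\ge\mu^2/2.$$

*Proof.* The log-ratio $X$ of the false score to the correct one lies in $[-B,B]$ and has conditional mean at most $-\mu B$. Bounding the exponential by its chord gives
$$\mathbb E[e^{k\beta X}\mid\mathcal G_t]\le\cosh(k\beta B)-\mu\sinh(k\beta B)=\sqrt{1-\mu^2}.\qquad\square$$

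In the idealized setting of [1], Lemma 1 with $k=1$ and $r=0$ combines with Ville's inequality in the standard way. With probability $1-\eta$, the accumulated log-ratios of all $N$ distant hypotheses are at most $(\log(N/\eta)-It)/\beta$ for all $t$. The rest of this section shows that the exponent $I$ survives in a working filter.

**The potential.** Define
$$\phi(u)=\Big(1-\frac{|u|^2}{r^2}\Big)_+^2,\qquad
\psi(u)=\min\Big\{M,\ \cosh\frac{(|u|-\rho)_+}{\ell}\Big\}.$$
Then $\int\phi=\pi r^2/3$. Also $\psi\ge1$ everywhere, $\psi=1$ on $\mathcal B_\rho$, and $\psi=M$ outside $\mathcal B_R$. Put
$$
\omega=\frac{\alpha_2}{K},\qquad
V_t=\frac{\nu_t(\psi)}{\nu_t(\phi)},\qquad
Y_t=\frac{b_t(\psi)}{b_t(\phi)+\omega},\qquad
A=\frac{3\Gamma\rho_1^2}{\alpha_1r^2}=\frac{\alpha\varepsilon M}{8}.
$$
Since $b_t(\phi)+\omega\le2$,
$$\mathrm{err}_t\le 2Y_t/M. \tag{4}$$

The term $\omega$ takes the place of the weight on the true trajectory. During reweighting it acts like $k$ particles located at $p_t$. During propagation, the replacement move supplies exactly this much mass near the vehicle. We impose
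$$\sigma\le\frac r{100}\sqrt{\frac\alpha k},\qquad N\ge\frac{k\Gamma KM}{\alpha}=\frac{k\Gamma}{\omega}. \tag{5}$$

**Lemma 2 (Sampling a ratio).** Let $u_1,\dots,u_N$ be independent with law $\nu$, where $N\ge k$ and $\nu(\phi)>0$. If $0\le f\le\bar f$, then
$$\left\|\frac{\sum_nf(u_n)}{k+\sum_n\phi(u_n)}\right\|_k\le\frac{N\nu(f)+(k-1)\bar f}{(N-k+1)\,\nu(\phi)}.$$

*Proof.* Expand the $k$th power of the numerator over $k$-tuples of indices. For each tuple, keep in the denominator only $N-k$ indices outside the tuple. By independence, the $k$th moment is at most
$$\mathbb E\Big(\sum_nf(u_n)\Big)^k\cdot\mathbb E(k+S)^{-k},$$
where $S$ is a sum of $N-k$ independent copies of $\phi(u_1)$. Each successive index in a tuple is either new or one of at most $k-1$ earlier ones. Hence the first factor is at most $(N\nu(f)+(k-1)\bar f)^k$.

By convexity, the second factor does not decrease if each $\phi(u_n)\in[0,1]$ is replaced by a Bernoulli variable of mean $m=\nu(\phi)$. For binomial $S$, the classical negative-moment computation (cf. [19]) gives
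$$\mathbb E(k+S)^{-k}\le\mathbb E\frac{S!}{(S+k)!}=\frac{(N-k)!}{N!\,m^k}\,\mathbb P(\mathrm{Bin}(N,m)\ge k)\le\big((N-k+1)m\big)^{-k}.\qquad\square$$

**Lemma 3 (Observation step).** Under Assumptions 1–2 and (5), on $\{p_t\in\Omega\}$,
$$\|Y_t\|_{k,\mathcal G_t}\le e^{5\alpha-c_t}V_t+2A.$$

*Proof.* Let $u_n$ be the particle offsets, and let $g_n,\phi_n,\psi_n$ be the corresponding values of $g_t,\phi,\psi$. Add an index $0$ with $g_0=g_t(p_t)$ and $\phi_0=k$, and put $S=\sum_{j\ge0}\phi_j$. By (5), $\omega\sum_{n\ge1}g_n\ge\omega Ng_0/\Gamma\ge kg_0$. Hence, by Cauchy–Schwarz,
$$Y_t\le\frac{\sum_{n\ge1}\psi_ng_n}{\sum_{j\ge0}\phi_jg_j}\le\frac1{S^2}\sum_{n\ge1}\sum_{j\ge0}\psi_n\phi_j\frac{g_n}{g_j}.$$

Let $f=\Gamma$ on $\mathcal B_\rho$ and $f=e^{-c_t}\psi$ elsewhere. Condition on $\mathcal G_t$ and the particles. Minkowski's inequality, (3) and Assumption 1 bound the conditional $k$-norm of $Y_t$ by $\sum_{n\ge1}f(u_n)/S$.

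Since $M\ge\Gamma^2$, we have $e^{-c_t}\le f\le Me^{-c_t}\le M\nu_t(f)$. Also $kM\le\alpha N$. Lemma 2 therefore gives
$$\|Y_t\|_{k,\mathcal G_t}\le\frac{1+\alpha}{1-\alpha}\cdot\frac{\nu_t(f)}{\nu_t(\phi)}\le e^{3\alpha}\Big(e^{-c_t}V_t+\Gamma\,\frac{\nu_t(\mathcal B_\rho)}{\nu_t(\phi)}\Big). \tag{6}$$

It remains to bound the last term. For $t=0$ it is at most $3\Gamma\rho^2/r^2\le A$. For $t\ge1$, let $m$ be the $b_{t-1}$-weight of parents $q$ with $|q+a_{t-1}-p_t|\le\rho+3r$. Other parents can enter $\mathcal B_\rho$ only by a long jump or replacement, so
$$\nu_t(\mathcal B_\rho)\le m+\alpha_1+\alpha_2.$$
The long-jump disc of each parent counted in $m$ covers the support of $\phi$, so $\nu_t(\phi)\ge m\alpha_1r^2/(3\rho_1^2)$. Moreover $1/\nu_t(\phi)\le V_t$, and $\Gamma(\alpha_1+\alpha_2)\le2\alpha/\Gamma\le2\alpha e^{-c_t}$. Thus
$$\Gamma\,\nu_t(\mathcal B_\rho)/\nu_t(\phi)\le A+2\alpha e^{-c_t}V_t.$$
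Substitute this into (6) and use $e^{3\alpha}\le2$. $\square$

**Lemma 4 (Motion step).** Under Assumption 2 and (5),
$$\big\|\mathbf 1\{p_{t+1}\in\Omega\}\,V_{t+1}\big\|_{k,\mathcal F_t}\le e^{29\alpha}\,Y_t.$$

*Proof.* All norms are conditional on $\mathcal F_t$. A nominal move changes an offset by $\zeta=\xi'_t-\xi_t$, where $|\zeta|\le2\sigma$ and $|\mathbb E\zeta|\le2\sigma^2/r$. Let $\mathbb E'$ average over $\xi'_t$ alone. This averaging does not increase $2k$-norms.

Suppose $|\nabla h(u)|\le G_1$ and $\nabla h$ is $G_2$-Lipschitz within distance $2\sigma$ of $u$. Then $h(u+\zeta)-h(u)\le\nabla h(u)\cdot\zeta+2\sigma^2G_2$. Hoeffding's lemma gives
$$\log\big\|e^{h(u+\zeta)-h(u)}\big\|_{2k}\le2\sigma^2\big(G_1/r+2kG_1^2+G_2\big). \tag{7}$$

*Numerator.* For $h=\log\cosh((|u|-\rho)_+/\ell)$ we may take $G_1=1/\ell$ and $G_2=1/\ell^2$. The right side of (7) is then at most $8k\sigma^2/r^2$. Truncation at $M$ preserves the resulting bound, so $\|\mathbb E'\psi(u+\zeta)\|_{2k}\le(1+\alpha)\psi(u)$.

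For the other moves, use $\psi(u+w)\le e^{|w|/\ell}\psi(u)$ and $1\le\psi\le M$. In units of $\psi(u)$, short jumps contribute at most $\alpha e^{3.01}\le21\alpha$. Long jumps contribute at most $\alpha_1e^{(\rho_1+\sigma)/\ell}\le2\alpha$, and replacement at most $\alpha_2M=\alpha$. Summing over parents,
$$\|\nu_{t+1}(\psi)\|_{2k}\le(1+25\alpha)\,b_t(\psi). \tag{8}$$

*Denominator.* Let $\gamma=\alpha/27$ and $F=\phi+\gamma$. By (5), $k\sigma^2/r^2\le\gamma/256$. We have $|\nabla\phi|\le4\sqrt\phi/r$, and $\nabla\phi$ is $8/r^2$-Lipschitz. So $\sqrt F$ is $2/r$-Lipschitz, and $F\ge F(u)/2$ within distance $2\sigma$ of $u$. For $h=-\log F$ we may therefore take
$$G_1=\frac4{r\sqrt{F(u)}},\qquad G_2=\frac{48}{r^2F(u)}.$$
The right side of (7) is at most $176k\sigma^2/(r^2F(u))\le\gamma/F(u)$. Put $X(u)=\mathbb E'F(u+\zeta)$. Jensen's inequality and $e^x\le1/(1-x)$ give, for $|u|<r$,
$$\Big\|\frac1{X(u)}\Big\|_{2k}\le\frac{e^{\gamma/F(u)}}{F(u)}\le\frac1{F(u)-\gamma}=\frac1{\phi(u)}. \tag{9}$$

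For such $u$, the short-jump disc around $u-\xi_t$ covers $\mathcal B_r$, so short jumps add $\gamma$ to the child's expected value of $\phi$. On $\{p_{t+1}\in\Omega\}$, replacement adds $\omega$ to $\nu_{t+1}(\phi)$. Let $w_n$ be the weights of $b_t$, and sum over particles with $|u_n|<r$. On this event,
$$\frac{1-3\alpha}{\nu_{t+1}(\phi)}\le\frac1{\omega+\sum w_nX(u_n)}\le\frac{\omega+\sum w_n\phi(u_n)^2/X(u_n)}{(\omega+b_t(\phi))^2},$$
where the second step is Cauchy–Schwarz. By (9), the right side has $2k$-norm at most $1/(\omega+b_t(\phi))$. Combine this with (8) by Hölder's inequality, and use $(1+25\alpha)/(1-3\alpha)\le e^{29\alpha}$. $\square$

Fix a target rate $c\ge35\alpha$ and put $\lambda=c-34\alpha$. The *evidence deficit* of the route over $[s,t]$ is
$$H_{s,t}=\max_{s\le j\le t+1}\ \sum_{i=j}^t(c-c_i)\ \ge0.$$
It is zero if the margin never falls below $c$. It grows over poor terrain and shrinks again where $c_i>c$.

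**Theorem 1 (Time-uniform concentration).** Suppose Assumptions 1–2 and (5) hold. For every policy and every margin process:

**(a)** For all $0\le s\le t$,
$$\Big\|\mathbf 1\{p_s,\dots,p_t\in\Omega\}\;e^{-H_{s,t}}\;\mathrm{err}_t\Big\|_k\le2K_s\,e^{-\lambda(t-s+1)}+\varepsilon,$$
where $K_0=K$ and $K_s=N$ for $s\ge1$.

**(b)** Let $k=1$, and suppose $c_t\ge c$ whenever $p_t\in\Omega$. For all integers $T_0,T\ge0$ and all $\kappa>0$,
$$\mathbb P\big(\exists\,t\in[T_0,T_0+T]:\ t<\tau_\Omega,\ \mathrm{err}_t\ge\kappa\big)\le\frac{2Ke^{-\lambda T_0}+\varepsilon(1+\alpha T)}{\kappa}.$$

*Proof.* Let $\tau\ge s$ be a $(\mathcal G_t)$-stopping time with $p_t\in\Omega$ for $s\le t<\tau$. Put
$$W_t=\mathbf 1\{t<\tau\}\,e^{-H_{s,t}}\,Y_t.$$
The deficit is $\mathcal G_t$-measurable and satisfies $H_{s,t}=(H_{s,t-1}+c-c_t)_+$, with $H_{s,s-1}=0$. Lemma 3 gives
$$\|W_t\|_{k,\mathcal G_t}\le\mathbf 1\{t<\tau\}\big(e^{5\alpha-c-H_{s,t-1}}V_t+2A\big).$$
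For $t>s$, Lemma 4 then gives
$$\|W_t\|_{k,\mathcal F_{t-1}}\le e^{-\lambda}W_{t-1}+2A\,\mathbb P(t<\tau\mid\mathcal F_{t-1})^{1/k}. \tag{10}$$

On $\{p_s\in\Omega\}$ we have $V_s\le MK_s$, because $\nu_0(\phi)=1/K$ and $\nu_s(\phi)\ge\omega\ge1/N$ for $s\ge1$. So (10) also holds at $t=s$ if we set $W_{s-1}=MK_s$. Take unconditional norms and iterate. Since $1-e^{-\lambda}\ge\alpha/2$,
$$\|W_t\|_k\le MK_se^{-\lambda(t-s+1)}+\frac{4A}\alpha=M\Big(K_se^{-\lambda(t-s+1)}+\frac\varepsilon2\Big).$$
Part (a) follows from (4), with $\tau$ the first time $t\ge s$ at which $p_t\notin\Omega$.

For (b), take $s=0$ and $\tau=\tau_\Omega$, so the deficit vanishes before $\tau$. By (10), $W_t+2A(T_0+T-t)$ is a nonnegative supermartingale on $[T_0,T_0+T]$. Apply its maximal inequality at level $\kappa M/2$, and use (4) and $A=\alpha\varepsilon M/8$. $\square$

Part (a) uses the bounds on the vehicle's error only for $\xi_s,\dots,\xi_{t-1}$. It therefore also describes recovery after an arbitrary gust or an excursion off the map.

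**Corollary 1 (Rate and radius under a uniform margin).** Suppose Assumptions 1–3 hold. Let $\delta,\varepsilon\in(0,1)$ and $\sigma\le\sqrt\delta\,\mu r/1500$. Set
$$k=1,\qquad\beta=\frac{\operatorname{artanh}\mu}B,\qquad\alpha=\frac{\delta\min\{I,1\}}{100},\qquad L=\log\frac{1200\,\Gamma^3\rho^2}{\alpha^2r^2\varepsilon}.$$
The jumps can be chosen so that, for every $N\ge Ke^{4L}$, every policy and every $t$,
$$\mathbb E[\mathrm{err}_t;\ t<\tau_\Omega]\le2KL^2e^{-(1-\delta)It}+\varepsilon,
\qquad R\le4\rho+\frac{300\,\sigma L}{\sqrt\alpha}.$$
For fixed $\delta$ and $\mu\le1/4$, this gives $R=O\big(\rho+\frac\sigma\mu\log\frac1{\mu\varepsilon}\big)$, and $N=K\cdot\mathrm{poly}(\rho/r,1/\mu,1/\varepsilon)$ particles suffice.

*Proof.* Let $\sigma_*=100\sigma/\sqrt\alpha$. Since $\alpha\ge\delta\mu^2/200$, we have $\sigma_*\le r$. Take $\ell=\max\{\sigma_*,\rho/L\}$, and run the filter with inner radius $r'=\min\{r,\ell\}$. The assumptions persist with $r'$ in place of $r$, and $r'\ge\max\{\sigma_*,r/L\}$. In particular $K$ grows by at most a factor $L^2$.

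As $L\ge16$, (1) gives $2M\le L^2e^{2L+4}\le e^{3L}$. Hence $R\le\rho+3\ell L\le4\rho+3\sigma_*L$. Also $\Gamma L^2/\alpha\le e^L$, so (5) holds. Apply Lemma 1 and Thm. 1(a) with $c=I$ and $s=0$. The last claim uses $\sigma_*\log(\rho/r)\le\rho$. $\square$

**Guarantees over a whole flight.** Keep $k,\beta,\alpha$ as in Cor. 1, but use the original $r$, with $\ell=\rho$ and $\varepsilon=\kappa\eta/(2+2T)$. By Thm. 1(b), with probability $1-\eta$ the misplaced mass stays below $\kappa$ for $T$ steps, or until exit, starting from
$$T_0=\left\lceil\frac{\log(4K/(\kappa\eta))}{(1-\delta)I}\right\rceil .$$
The horizon now enters $N$ linearly and $R$ logarithmically, and it does not enter $T_0$.

Higher moments reduce the particle count. Take $\ell=\rho$, $k=\lceil\log(T/\eta)\rceil$, $c=I/k$, $\alpha=\min\{I,1\}/(100k)$ and $\beta$ from Lemma 1. Once $2Ke^{-\lambda t}\le\varepsilon$, Markov's inequality gives $\mathbb P(\mathrm{err}_t\ge2e\varepsilon,\ t<\tau_\Omega)\le\eta/T$. So for fixed $\mu$ and $\rho/r$, $N=O(K\varepsilon^{-1}\log^4(T/\eta))$ particles cover $T$ steps. The cost is a factor of order $k$ in both the burn-in time and the noise condition.

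We turn to converses. A *procedure* is any policy together with any estimator $\hat p_t$. It knows the map. Sampling from $b_t$ gives an estimator with error probability $\mathbb E[\mathrm{err}_t]$, so the bounds apply to beliefs as well. In each instance below, Assumptions 1–3 hold at every position in the plane.

**Proposition 1 (Limits for every procedure).** Let $\rho\ge3r$ and $x>0$.

**(i) Exponent.** For each $\mu\in(0,1)$ there are two instances with the same map and $\sigma=0$ such that, for every procedure and every $t$, one of them has
$$\mathbb P(|\hat p_t-p_t|\ge x)\ge\frac{e^{-I(t+2)}}{2t+6}.$$

**(ii) Time and particles.** For $\mu\le1/4$ there is an instance with $\sigma=0$ and $p_0$ uniform on $\Omega$ in which
$$\mathbb P(|\hat p_t-p_t|<x)\le\sqrt{\pi x^2/|\Omega|}\;e^{18\mu^2(t+1)}.$$
If the procedure sees each observation only through its scores at $N$ positions, then also
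$$\mathbb P(|\hat p_t-p_t|<x)\le\frac{\pi x^2}{|\Omega|}+4\mu r\sqrt{\frac{N(t+1)}{|\Omega|}}.$$

**(iii) Radius.** For $\mu\le1/4$ and $\sigma>0$ there is an instance in which, for all integers $8/\mu^2\le n\le t$,
$$\mathbb P\big(|\hat p_t-p_t|\ge\sigma\mu n/2\big)\ge e^{-47\mu^2n}/16.$$
There are also two instances with the same map in one of which the error is at least $\rho/8$ with probability at least $1/2$.

*Proof.* (i) Let $\log O_{\mathcal M}(z\mid q)=B\,\mathbf 1\{|q-z|\le r\}$, and fix $w$ with $|w|>2(x+r)$. In world $\pm$, independently at each step, $z_t=p_t$ with probability $(1+\mu)/2$ and $z_t=p_t\pm w$ otherwise. The margin is $\mu B$ in both.

Start at $y$ in world $+$ and at $y+w$ in world $-$. After the known commands are subtracted, the observations are independent draws from $\{y,y+w\}$, with opposite biases in the two worlds, whatever the policy. An estimate with error below $x$ identifies the world. Let $n$ be the even member of $\{t+1,t+2\}$, and give the procedure $n$ observations. Balanced sequences are equally likely in both worlds, so the average error probability is at least
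$$\frac12\binom n{n/2}2^{-n}(1-\mu^2)^{n/2}\ge\frac{e^{-In}}{2(n+1)}.$$

(ii) Tile the plane by squares of side $r$. An observation consists of one independent bit per square. Its mean is $\frac12+\mu$ on the $3\times3$ block centered at the vehicle's square and $\frac12$ elsewhere. The log-score of $q$ is $B$ times the bit of its square. Assumption 3 holds because $\rho\ge3r$.

Let $\mathbb P_0$ be the law when all bits are fair. Under $\mathbb P_0$ the commands and estimates are independent of $p_0$, so success has probability at most $\pi x^2/|\Omega|$. Also
$$\mathbb E_0(d\mathbb P/d\mathbb P_0)^2=(1+4\mu^2)^{9(t+1)}.$$
Cauchy–Schwarz gives the first bound.

Under $\mathbb P_0$, each queried position lies in the vehicle's block with probability at most $9r^2/|\Omega|$. Such a query adds at most $-\frac12\log(1-4\mu^2)\le\frac52\mu^2$ to the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P)$ between the joint laws of $p_0$ and the transcript. The chain rule and Pinsker's inequality give the second bound.

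(iii) Use the same observations, with independent fair motion errors $\pm\sigma e_1$. Now let $\mathbb P_0$ make the bits fair in the last $n$ steps only. Under $\mathbb P_0$ we have $p_t-\hat p_t=\sigma Se_1+y$, where $S$ is the sum of the last $n$ signs and $y$ is independent of $S$. By symmetry, the error event $E$ has $\mathbb P_0(E)\ge\mathbb P_0(S\ge\mu n/2)$.

If the signs had mean $\mu$, Chebyshev's inequality would give $\{S\ge\mu n/2\}$ probability at least $1/2$. That change of measure has second moment $(1+\mu^2)^n$, so $\mathbb P_0(E)\ge e^{-\mu^2n}/4$. Finally,
$$\mathbb P_0(E)^2\le\mathbb P(E)\,\mathbb E_0\frac{d\mathbb P_0}{d\mathbb P}=\mathbb P(E)(1-4\mu^2)^{-9n}\le\mathbb P(E)\,e^{45\mu^2n}.$$

For the last claim, use the log-score $B\,\mathbf 1\{|q-z|<\rho/2\}$ and worlds $z_t=p_t\pm w$ with $|w|=\rho/8$. Both have margin $B$. The starts $y\mp w$ produce identically distributed observations at positions $\rho/4$ apart. $\square$

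By (i), the exponent $I$ cannot be improved. By (ii), localization to within $x$ takes order $\mu^{-2}\log(|\Omega|/x^2)$ steps, and achieving that time takes a number of particles linear in $|\Omega|/r^2$ up to the logarithm. By (iii), a small floor $\varepsilon$ forces a radius of order $\rho+(\sigma/\mu)\log(1/\varepsilon)$, which matches Cor. 1 when $\varepsilon\le\mu$. In particular, when $r$ and $\rho$ are comparable, the condition $\sigma=O(\mu r)$ is necessary for tracking within $O(\rho)$.

**Corollary 2 (Arrival time).** Assume the hypotheses of Thm. 1(b), and use the controller of Sec. 4.2. Let $d_t=|p_t-p_g|$, and let $\tau$ be the first time that $d_t\le R_g$ or $p_t\notin\Omega$. Put
$$\chi=\frac{9R^2}{R_g^2}+\frac{(v+\sigma)^2}{2vR_g}+\frac{\sigma^2}{rv},\qquad T_1=\frac{1+\log(2K/\kappa)}{\lambda}.$$
If $\chi+2\varepsilon/\kappa<1$, then
$$\mathbb E\tau\le\bar\tau:=\frac{d_0/v+2T_1}{1-\chi-2\varepsilon/\kappa}.$$
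If $\Omega$ contains the closed disc of radius $d_0+x$ about $p_g$, the vehicle leaves the map before arriving with probability at most
$$\frac{2v(T_1+\varepsilon\bar\tau/\kappa)+\sigma\sqrt{\bar\tau}}{x}.$$

*Proof.* We first take $\tau$ truncated at a constant. Let $J$ count the steps $t<\tau$ with $\mathrm{err}_t\ge\kappa$. Iterating (10) with $k=1$ and $s=0$, and using (4),
$$\mathbb P(t<\tau,\ \mathrm{err}_t\ge\kappa)\le\min\Big\{1,\frac{2K}\kappa e^{-\lambda(t+1)}\Big\}+\frac{\alpha\varepsilon}{2\kappa}\sum_{j\le t}e^{-\lambda(t-j)}\,\mathbb P(j<\tau).$$
Summing over $t$ gives $\mathbb EJ\le T_1+(\varepsilon/\kappa)\,\mathbb E\tau$.

For $t<\tau$ let $\mathbf n_t=(p_t-p_g)/d_t$. Then
$$d_{t+1}\le d_t+\frac{d_{t+1}^2-d_t^2}{2d_t}\le d_t+\mathbf n_t\cdot(a_t+\xi_t)+\frac{(v+\sigma)^2}{2R_g}.$$
If $\mathrm{err}_t<\kappa$, (2) bounds the heading error by $\arcsin(3R/R_g)$, so $\mathbf n_t\cdot a_t\le-v(1-9R^2/R_g^2)$. Otherwise $\mathbf n_t\cdot a_t\le v$. Summing,
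$$0\le d_\tau\le d_0-v(1-\chi)\tau+2vJ+Z_\tau, \tag{11}$$
where $Z_t=\sum_{j<t}\mathbf n_j\cdot(\xi_j-\mathbb E[\xi_j\mid\mathcal F_j])$ is a martingale with $\mathbb EZ_\tau^2\le\sigma^2\mathbb E\tau$. Take expectations and remove the truncation by monotone convergence to get $\mathbb E\tau\le\bar\tau$.

By (11), an exit forces $2vJ+|Z_\tau|>x$. Markov's inequality completes the proof. $\square$

## 6. Further Analyses

The analysis in [1] uses neither resampling nor a restriction on temperature. Each omission can defeat tracking, even when the margin is uniformly positive.

**Proposition 2 (Two ablations).** Let $\sigma>0$, and let the vehicle and filter errors be independent and uniform on $[-\sigma/2,\sigma/2]^2$. Let $x\ge\rho$.

**(a) No resampling.** Suppose $N$ particles are propagated and reweighted, with no resampling and no jumps. Then $\mathbb E\,b_t(\mathcal B_x)\to0$ for every map and every policy.

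**(b) No tempering.** Suppose $0<D\le B/2$ and $\cosh(\beta B/2)>e^{\beta D}$, as holds for $\beta=1$, $B=4$, $D=1$. For every $T$ there is an instance of area $O((x+\sigma T)^2)$, satisfying Assumptions 1–3, in which the exact filter recursion without jumps has, under every policy,
$$b_t(\mathcal B_x)\le2e^{\beta B}\Big(\frac{e^{\beta D}}{\cosh(\beta B/2)}\Big)^t\qquad\text{for all }t\le T.$$

*Proof.* (a) Commands cancel in each offset, which is therefore a nondegenerate random walk. Its probability of lying in $\mathcal B_x$ tends to zero by the central limit theorem. Take a union bound over the particles.

(b) Let $z=(p,\varsigma)$, where $p$ is the position and $\varsigma$ is a fresh fair sign. Define
$$\log O_{\mathcal M}(z\mid q)=\begin{cases}D,&|q-p|<\rho,\\ 0,&\rho\le|q-p|\le x+2\sigma T,\\ \varsigma\,(-1)^{\lfloor2q_1/\sigma\rfloor}B/2,&\text{otherwise,}\end{cases}$$
where $q_1$ is the first coordinate of $q$. The margin is $D$. Choose $\Omega$ so that at least half of the prior lies farther than $x+4\sigma T$ from $p_0$.

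Fix the realized flight. The exact recursion averages the product of the weights over hypothesis paths. A path ending within $x$ of the vehicle at time $t\le T$ has never entered the striped zone, so its weight is at most $e^{\beta D(t+1)}$.

A path starting beyond $x+4\sigma T$ stays in the striped zone. Each of its moves lands on either kind of stripe with probability exactly $1/2$. Together these paths carry weight at least $\frac12e^{-\beta B/2}\cosh(\beta B/2)^t$. Dividing gives the claim. $\square$

In (b), each distant hypothesis loses to the truth in expected log-score, but the filter adds weights rather than their logarithms. This is why Thm. 1 is stated in terms of the exponential moment (3).

## 7. Conclusion

A resampled particle filter with a suitable temperature and rare jumps localizes against a stale map under any feedback policy, and its misplaced mass remains small at every later step on the map. As motion noise vanishes, its error exponent approaches the best worst-case exponent of any algorithm. The same argument covers routes with misleading stretches and bounds the delay that localization adds to direct flight.

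**Limitations.** Compared with [1], we add jumps to the filter, require the margin on a neighborhood of the true position, and assume bounded motion errors. Our radius is a multiple of $\rho$ plus a noise term, rather than $\rho$ itself. We do not prove that all three jump types are necessary. The numerical constants are conservative, and the dependence of $N$ on $\mu$, $\varepsilon$ and $\rho/r$ is not claimed to be optimal. Tuning requires a lower bound on the margin. The converses are worst-case statements and do not rule out useful detours on particular maps. We report no experiments.

## References

[1] R. Gao, M. Lanier, E. Xing, N. Jacobs. Localization is sufficient for GPS-denied aerial navigation. arXiv:2611.37888, 2026.

[2] T. Tsiligkaridis. Pathwise information certificates for decentralized adaptive sensing. arXiv:2610.10362, 2026.

[3] P. Del Moral, A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.

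[4] N. Whiteley. Stability properties of some particle filters. arXiv:1109.6779.

[5] R. Douc, E. Moulines, J. Olsson. Long-term stability of sequential Monte Carlo methods under verifiable conditions. arXiv:1203.6898.

[6] A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283, 2026.

[7] D. Kelly, A. M. Stuart. Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

[8] F. González, Ö. D. Akyildiz, D. Crisan, J. Míguez. An operator-theoretic analysis of nonlinear filtering under model misspecification. arXiv:2607.11378, 2026.

[9] H. Reimann, A. Klaus, S. Reich. Weighted likelihoods complement particle filter practice to account for observation noise misspecification. arXiv:2612.26349, 2026.

[10] P. Grünwald, T. van Ommen. Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 2017.

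[11] A. Bhattacharya, D. Pati, Y. Yang. Bayesian fractional posteriors. *Ann. Statist.*, 2019.

[12] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[13] E. McCulloch, A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

[14] N. Gordon, D. Salmond, A. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 1993.

[15] D. Fox, W. Burgard, F. Dellaert, S. Thrun. Monte Carlo localization: Efficient position estimation for mobile robots. *AAAI*, 1999.

[16] M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[17] K. Chaudhuri, Y. Freund, D. Hsu. An online learning-based framework for tracking. arXiv:1203.3471.

[18] S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 2015.

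[19] M. T. Chao, W. E. Strawderman. Negative moments of positive random variables. *J. Amer. Statist. Assoc.*, 1972.
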